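# Rigidity and flexibility of the dual tensor equation for St Venant–Kirchhoff materials

Claude

*Autonomous unpublished manuscript*

This paper asks how large the set of first Piola–Kirchhoff stress fields $\tau$ produced by Lipschitz deformations of a St Venant–Kirchhoff body can be. For non-singular $\tau$, the problem is to choose at each point a root $T$ of Gao's dual algebraic equation so that $\tau T^{-1}$ is a gradient. No displacement boundary condition or orientation constraint is imposed. In one dimension every bounded field is produced. In dimension $n\ge3$, the balance of angular momentum is shown to force a further algebraic equation on $T$ whenever $\tau$ is $C^1$. Consequently, the fields that are produced are nowhere dense among the statically admissible $C^1$ fields. The same conclusion holds in the plane for isotropic materials with Lamé constant $\lambda\neq0$. The opposite happens for every anisotropic planar material whose Hooke tensor takes uniaxial extensions to positive definite stresses. All fields in a Hölder neighbourhood of a suitable constant stress are then produced, each by uncountably many deformations.

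**Keywords:** complementary energy; dual algebraic equation; compatibility; finite deformation theory; anisotropy; convex integration.

## 1. Introduction

The subject of this paper is the algebraic tensor equation
$$T\,(I+\mathbb H^{-1}T)\,T=\tau^T\tau ,\tag{1}$$
where $\tau$ is a given first Piola–Kirchhoff stress field, $T$ is the unknown second Piola–Kirchhoff stress, and $2\mathbb H$ is the Hooke tensor of a St Venant–Kirchhoff material. Gao (1998) obtained this equation, for general energies convex in the Cauchy–Green strain, as the Euler–Lagrange equation of his pure complementary energy. His analytic solution theorem says that if $\tau$ is statically admissible and
$$\nabla\times(\tau T^{-1})=0,\tag{2}$$
then a primitive of $\tau T^{-1}$ is an equilibrium deformation.

We ask how much (2) restricts $\tau$. Counting equations does not decide this, because (1) has several roots and a different root may be used at each point. In a bar, condition (2) is empty and the roots can be mixed freely (Ericksen 1975; Gao & Ogden 2008). In higher dimensions, a sufficiently fine mixture might be compatible even when no single branch is.

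The multivalued inversion of the stress–deformation relation was studied by Ogden (1977). Gao & Hajilarov (2015) analysed the roots of (1) for isotropic three-dimensional materials, and suggested that multiple roots could give infinitely many solutions. Mihai & Neff (2016) constructed piecewise affine deformations with constant Cauchy stress. For the relaxed minimization problem, which is a different question, see Le Dret & Raoult (1995) and Henrion *et al.* (2026).

Convex integration gives many stress-free deformations (Dacorogna & Marcellini 1999). It also gives nowhere $C^1$ equilibria for specially constructed quasiconvex and polyconvex energies (Müller & Šverák 2003; Székelyhidi 2004), but there the stress is an outcome of the construction. Kirchheim and Preiss found five matrices without rank-one connections that support a non-constant gradient (Kirchheim 2003), and Förster & Székelyhidi (2018) gave a general criterion for this. To our knowledge, it has not been asked whether the roots of a standard constitutive law can be mixed so as to produce an arbitrarily prescribed stress field.

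We answer this for materials in which every uniaxial extension produces a positive definite stress. For these materials, condition (2) can be met for a non-empty open set of statically admissible $C^1$ fields, under some load, if and only if either $n=1$, or $n=2$ and the material is anisotropic. Any amount of anisotropy suffices in the plane, and none suffices in space.

The next section states the problem. Section 3 derives the conditions that weak solutions must satisfy and proves the negative results. Section 4 gives a criterion for mixing finitely many roots. Section 5 finds six roots that meet the criterion and completes the classification. The last section lists what remains open.

## 2. Realization problem and framework

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain. Let Lin denote the $n\times n$ matrices and Sym the symmetric ones, and let $\mathbb H$ be self-adjoint and positive definite on Sym. The stresses associated with a deformation gradient $F$ are
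$$T=\mathbb H(F^TF-I),\qquad \sigma(F)=FT.\tag{3}$$
Since $\sigma(F):F\ge c|F|^4-c'$, the map $\sigma$ is proper. For non-singular $\tau$, the formula $F=\tau T^{-1}$ is a bijection between the symmetric solutions of (1) and the solutions of $\sigma(F)=\tau$. We call both *roots*.

The material is *isotropic* if
$$\mathbb HX=\mu X+\tfrac12\lambda(\operatorname{tr}X)I,\tag{4}$$
and *anisotropic* otherwise. Some of our results need the following assumption.

**(A)** $\mathbb H(e\otimes e)$ is positive definite for every vector $e\ne0$.

For (4) with $n\ge2$, this means $\lambda>0$. For a cubic crystal in plane strain parallel to a cube face, it means $c_{12}>0$ and $c_{11}+c_{12}>2c_{44}$.

For a body force $b$ and a traction $t$ on $\Gamma_t\subset\partial\Omega$, the statically admissible space is
$$\mathcal T_a=\{\tau\in C^1(\bar\Omega;\mathrm{Lin})\mid -\operatorname{div}\tau=b\ \text{in }\Omega,\ \ \tau\mathbf n=t\ \text{on }\Gamma_t\},\tag{5}$$
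with the $C^1$ topology. The divergence and the curl act on rows.

**PROBLEM 1** Given a field $\tau$, find a Lipschitz map $\phi:\Omega\to\mathbb R^n$ such that $\sigma(\nabla\phi)=\tau$ almost everywhere.

Such a map is a *realization* of $\tau$, and $\tau$ is then *realizable*. A realization of $\tau\in\mathcal T_a$ is a weak solution of the equilibrium equation and the traction condition. As in Gao (1998), the sign of $\det\nabla\phi$ is not restricted. By (3), every realization satisfies the balance of angular momentum,
$$\nabla\phi\,\tau^T\in\mathrm{Sym}\quad\text{a.e.}\tag{6}$$
Once $\tau$ is given, (6) is a linear differential equation for $\phi$.

## 3. Compatibility conditions for weak solutions

For $n\ge3$, define $N=N(\tau,\nabla\tau)\in\mathrm{Lin}$ by
$$N_{ck}=\epsilon_{abc}\,\tau_{aj}\,\partial_j\tau_{bk}.\tag{7}$$
Here repeated indices are summed, and $\epsilon_{abc}$ is the alternating symbol on $\{1,2,3\}$, extended by zero.

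**THEOREM 1** (Algebraic compatibility theorem) *Let $n\ge3$ and $\tau\in C^1(\Omega;\mathrm{Lin})$. Every Lipschitz solution of (6) satisfies $N:\nabla\phi=0$ almost everywhere. In particular, the roots used by any realization of a non-singular $\tau$ satisfy*
$$\operatorname{tr}(N^T\tau\,T^{-1})=0\quad\text{a.e.}\tag{8}$$

*Proof.* For smooth $\psi$ we have $\epsilon_{abc}\tau_{aj}\partial_j(\tau_{bk}\partial_k\psi_c)=N:\nabla\psi$, because the second derivatives cancel by antisymmetry in $a,b$. Hence, for every test function $\zeta$,
$$\int_\Omega\zeta\,N:\nabla\psi\,dx=-\int_\Omega\partial_j(\zeta\tau_{aj})\,\epsilon_{abc}\,(\nabla\psi\,\tau^T)_{cb}\,dx .$$
By mollification this holds for Lipschitz $\psi$. For $\psi=\phi$, the right-hand side vanishes by (6). $\square$

The theorem does not involve the constitutive law. For example, the divergence-free field $\tau_{bk}=\delta_{bk}+\epsilon_{abk}x_a$ in $\mathbb R^3$ has $N(0)=2I$. Near the origin, (8) therefore excludes all positive definite and all negative definite roots, which are the ones singled out by triality theory.

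For isotropic materials there is another obstruction, which is also present in the plane.

**THEOREM 2** (Regularity theorem) *Let $n\ge2$, and let the material be isotropic with $\lambda\ne0$. Suppose that $\tau\in C^k(\Omega;\mathrm{Lin})$, $k\ge1$, has distinct non-zero singular values everywhere. Then every realization is of class $C^{k+1}$. Two realizations whose gradients agree at one point differ by a translation.*

*Proof.* Locally $\tau=\sum t_i\,r_i\otimes e_i$, with $C^k$ functions $t_i>0$ and $C^k$ orthonormal frames $(r_i)$, $(e_i)$. Put $F=\nabla\phi$. By (4), $T$ commutes with $F^TF$, and hence with $\tau^T\tau=TF^TFT$. So $T=\sum T_i\,e_i\otimes e_i$ and $F=\sum f_i\,r_i\otimes e_i$, where, without summation,
$$t_i=f_iT_i,\qquad T_i=\mu(f_i^2-1)+\tfrac12\lambda(|f|^2-n).\tag{9}$$
The measurable functions $|f_i|$ and $|T_i|$ are locally bounded, and bounded away from zero.

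Write $D_i=e_i\cdot\nabla$, so that $D_i\phi=f_ir_i$. By mollification, the identity $D_jD_i\phi-D_iD_j\phi=F\,[e_j,e_i]$ holds when tested against $C^1_c$ fields. For $i\ne j$, its component along $r_i$ is
$$D_jf_i=f_j\;r_i\cdot D_ir_j+f_i\;e_i\cdot[e_j,e_i].\tag{10}$$

It remains to find $D_jf_j$. Choose $i\ne j$. Since $\lambda\ne0$, the $i$th equation in (9) expresses $|f|^2$ rationally through $t_i$ and $f_i$. Hence $f_j^2$, then $T_j$, and finally $f_j=t_j/T_j$ are rational functions of $t_i$, $t_j$ and the $f_l$ with $l\neq j$. The denominators stay away from zero.

By (10), all these arguments have locally bounded $D_j$-derivatives. By Friedrichs' lemma, their mollifications converge in $L^1_{\rm loc}$ together with the $D_j$-derivatives, so the chain rule applies. We obtain a complete system $\nabla f=\Psi(x,f)$, where $\Psi$ is independent of the realization and is rational in $f$ with $C^{k-1}$ coefficients. Thus $f$ is locally Lipschitz, and by induction $f\in C^k$. The last assertion follows from uniqueness for this system along segments. $\square$

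No ellipticity was used. For these stress fields, switching between roots is impossible.

**THEOREM 3** (Non-realization theorem) *Suppose that $n\ge3$, or that $n=2$ and the material is isotropic with $\lambda\ne0$. For any loads and any non-empty open set $\omega\subset\Omega$, the fields that are realizable on $\omega$ are nowhere dense in $\mathcal T_a$.*

*Proof.* Let $J=(J_{bkj})$ stand for a value of $(\partial_j\tau_{bk})$. We first construct a continuous function $\ell(F,\tau,J)$, linear in $J$, that vanishes almost everywhere along realizations and does not vanish on all divergence-free $J$. We need it only when $F$ is a root for $\tau$, and $\tau$ is a regular value of $\sigma$ with distinct non-zero singular values. These $\tau$ form an open dense set $\mathcal R$, by properness and Sard's theorem.

For $n\ge3$, take $\ell=N(\tau,J):F$ and use Theorem 1. If $\ell$ vanished on all divergence-free $J$, the matrix $(\tau_{1j}F_{3k}-\tau_{3j}F_{1k})_{jk}$ would be a multiple of $I$. This is impossible, because it has rank two.

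For $n=2$, let $\ell$ be the curl of the jet $D\sigma(F)^{-1}J$, and use Theorem 2. Divergence-free and curl-free jets both form spaces of dimension six. If $\ell$ vanished on the first space, $D\sigma(F)$ would therefore map the second onto the first. Applied to the jet $a_ib_kb_j$, this gives
$$0=D\sigma(F)[a\otimes b]:(a\otimes b)=|a|^2\,b\cdot Tb+\mu|F^Ta|^2|b|^2+(\lambda+\mu)(a\cdot Fb)^2$$
for all vectors $a,b$. Taking $b=e_1,e_2$, the standard basis, and subtracting, we find
$$(\lambda+\mu)\big[(a\cdot Fe_1)^2-(a\cdot Fe_2)^2\big]=(T_{22}-T_{11})|a|^2 .$$
The left-hand side is indefinite, since $\lambda+\mu>0$ and $F$ is non-singular. This is a contradiction.

Now fix $x_0\in\omega$ and $\tau\in\mathcal T_a$. An affine divergence-free vector field is the divergence of a skew polynomial potential. Cutting off such potentials, we can perturb $\tau$ within $\mathcal T_a$ with any value and any divergence-free gradient at $x_0$.

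A first small perturbation gives $\tau(x_0)\in\mathcal R$, so that there are finitely many roots $F_i$ at $x_0$. A second one changes only the gradient there and avoids finitely many proper affine subspaces. It gives $\ell(F_i,\tau(x_0),\nabla\tau(x_0))\ne0$ for every $i$. By properness of $\sigma$, $\ell$ remains non-zero for all roots, at all points near $x_0$, and for all $C^1$-nearby fields. None of these fields is realizable on $\omega$. $\square$

For $n\ge3$, the proof applies to every stored energy $V(F^TF)$ with $V\in C^2$ and a proper stress map.

## 4. Flexible systems of roots

In this section $n=2$, and (6) is a single equation for two unknowns. For $X\in\mathrm{Sym}$ we write $\hat X=(1,X,\det X)\in\mathbb R^5$. For fixed $X$, the quantity $\det(X-Y)$ is a linear function of $\hat Y$.

**DEFINITION 1** A *cycle* on $X_1,\dots,X_4\in\mathrm{Sym}$ consists of matrices $Y_i\in\mathrm{Sym}$ and numbers $\theta_i\in(0,1)$ such that, with indices modulo 4,
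$$Y_{i+1}=(1-\theta_i)Y_i+\theta_iX_i,\qquad\det(X_i-Y_i)=0.\tag{11}$$
The segment $[X_i,Y_i]$ is the *leg* at $X_i$. Four matrices form a *path quadruple* if the pairs with $\det(X_i-X_j)>0$ form a path of three edges, and the other three determinants are negative.

Cycles are the $T_4$ configurations of Tartar (1993). The existence statement and the parametrization in the next lemma are due to Székelyhidi (2005). We include a proof because we need smooth dependence.

**LEMMA 1** *A path quadruple, suitably ordered, carries a cycle that depends smoothly on the four matrices. For each $i$ we have $Y_i\neq X_i$ and*
$$\hat Y_i=\sum_j\xi_j\hat X_j\quad\text{with all }\xi_j>0.\tag{12}$$

*Proof.* Order the matrices so that the path is $X_1,X_4,X_2,X_3$. Let $D$ be the matrix with entries $d_{ij}=\det(X_i-X_j)$, and put $a_{ij}=|d_{ij}|$. For $s\ge1$ and $w\in\mathbb R^4$, let
$$w^i=(sw_1,\dots,sw_{i-1},w_i,\dots,w_4),\qquad 1\le i\le5.$$
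The four equations $(Dw^i)_i=0$ can be written as
$$\begin{aligned}a_{12}w_1&=s^{-1}(a_{23}w_3+a_{24}w_4),& a_{23}w_2&=a_{13}w_1+s^{-1}a_{34}w_4,\\ a_{34}w_3&=a_{14}w_1+a_{24}w_2,& a_{14}w_4&=a_{12}w_2+a_{13}w_3.\end{aligned}\tag{13}$$
This is $w=P(s)w$, with $P(s)$ non-negative and irreducible.

The Perron root of $P(s)$ has a strictly negative derivative in $s$. It tends to zero as $s\to\infty$, because the limit matrix is strictly triangular. At $s=1$ we have $P_{13}P_{31}P_{24}P_{42}=1$. Hence one principal $2\times2$ block has spectral radius at least 1, and the Perron root exceeds 1. So (13) has a positive solution for exactly one $s>1$, and both $s$ and the normalized $w$ depend smoothly on $D$.

The vector $w^{i+1}-w^i$ is a positive multiple of the $i$th basis vector, and $d_{ii}=0$. Thus $w^i\cdot Dw^i$ is independent of $i$. Since $w^5=sw^1$, it is zero.

Let $\xi$ be $w^i$ normalized to have sum 1, and put $Y_i=\sum\xi_jX_j$. The recursion in (11) then holds. As the determinant is quadratic,
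$$\sum_j\xi_j\det X_j-\det Y_i=\tfrac12\,\xi\cdot D\xi=0.$$
This proves (12), and so $\det(X_i-Y_i)=(D\xi)_i=0$. Finally, $Y_i=X_i$ would give $Y_{i+1}=X_i$ and $d_{i,i+1}=0$, which is excluded. $\square$

**DEFINITION 2** A system $Z=(Z_1,\dots,Z_m)$ of distinct symmetric matrices is *flexible* if each $Z_i$ belongs to three path quadruples in $Z$ whose legs at $Z_i$, given by Lemma 1, are pairwise non-parallel.

Flexibility is an open condition. It is preserved by the maps $X\mapsto X_0+cMXM^T$ with $X_0\in\mathrm{Sym}$, $c\ne0$ and $\det M\ne0$. The use of three independent legs at each point is taken from the large $T_5$ sets of Förster & Székelyhidi (2018). Let $B$ denote the unit disc.

**LEMMA 2** *There is an open set $\mathcal U\subset\mathrm{Sym}^m\times\mathrm{Sym}$, whose sections $\mathcal U(Z)$ lie in the convex hull of $Z$, with the following property. If $Z$ is flexible, then $\mathcal U(Z)\ne\emptyset$. Moreover, for $H\in\mathcal U(Z)$ and $\varepsilon>0$ there is $\chi\in C_c^\infty(B)$ such that*
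$$H+\nabla^2\chi\in\mathcal U(Z)\ \text{ in }B,\qquad \frac1{|B|}\int_B\operatorname{dist}(H+\nabla^2\chi,Z)\,dy<\varepsilon.\tag{14}$$

*Proof.* Call a set *saturated* if it contains the legs of every cycle on four of its points. Convex sets are saturated. Let $h(Z)$ be the smallest saturated set containing $Z$, and let $\mathcal U$ be the interior of $\{(Z,H)\mid H\in h(Z)\}$. Since translates of cycles are cycles, each $\mathcal U(Z)$ is saturated.

Let $Z$ be flexible and fix $i$. For $Z'$ near $Z$ and small $t\in\mathbb R^3$, move $Z_i'$ by the fraction $t_1$ along its first leg. Then move it by the fraction $t_2$ along its second leg in the new system, and likewise by $t_3$ along the third. The final position $\Phi(Z',t)$ is smooth, and it lies in $h(Z')$ when all $t_j>0$.

Three pairwise non-parallel symmetric rank-one matrices are linearly independent. So $(Z',t)\mapsto(Z',\Phi(Z',t))$ is a local diffeomorphism at $(Z,0)$. It follows that $Z_i$ lies in the closure of $\mathcal U(Z)$.

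For $H\in\mathcal U(Z)$, let $g(H)$ be the infimum of the mean in (14) over all $\chi$ satisfying the inclusion there. We claim that $g$ is convex on rank-one segments contained in $\mathcal U(Z)$.

Let $H=\theta H_1+(1-\theta)H_2$ on such a segment, with $H_1-H_2=e\otimes e$. Choose a smooth periodic $f$ with $-\theta\le f''\le1-\theta$, where $f''$ takes the two end values on most of the period. Take $\chi=\zeta(y)j^{-2}f(je\cdot y)$, where the cut-off $0\le\zeta\le1$ equals 1 on most of $B$. Then $H+\nabla^2\chi$ is within $O(1/j)$ of the segment. It equals $H_1$ and $H_2$ on open sets of relative measure close to $\theta$ and $1-\theta$. Fill most of these sets with finitely many disjoint discs, and add rescaled, nearly optimal functions for $H_1$ and $H_2$ there. This proves the claim.

Applying this convexity around a cycle shows that the sublevel sets of $g$ are saturated. Given $H\in\mathcal U(Z)$, choose $Z_i'\in\mathcal U(Z)$ with $|Z_i'-Z_i|<\varepsilon$, so close to $Z_i$ that $H\in h(Z')$. The saturated set $\{g\le\varepsilon\}$ contains $Z'$, and hence $H$. Thus $g=0$. $\square$

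We now let the roots vary with the point. The last step below is the Baire category method of Dacorogna & Marcellini (1999), in the form used by Kirchheim (2003). The additional difficulty is that (6) has variable coefficients and must be preserved exactly.

**THEOREM 4** (Mixing theorem) *Let $F_1,\dots,F_m$ be continuous Lin-valued functions near a non-singular matrix $\tau_*$. Suppose that the matrices $Z_i(\tau)=F_i(\tau)\tau^T$ are symmetric and that $Z(\tau_*)$ is flexible. For each $\alpha\in(0,1)$ there is $\delta>0$ such that, whenever $\|\tau-\tau_*\|_{C^\alpha(\bar\Omega)}<\delta$, the inclusion*
$$\nabla\phi(x)\in\{F_1(\tau(x)),\dots,F_m(\tau(x))\}\quad\text{a.e. in }\Omega\tag{15}$$
*has uncountably many Lipschitz solutions, modulo translations, that are $C^1$ on no open set.*

*Proof.* Extend $\tau-\tau_*$, with a comparable Hölder norm, to a closed disc $\bar\Omega'\supset\Omega$. For small $\delta$, the system $Z(x)=Z(\tau(x))$ is flexible at every point.

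*Step 1: the linear constraint.* If $\tau_1,\tau_2$ are the rows of $\tau$, then (6) reads
$$\mathcal L\phi:=\tau_2\cdot\nabla\phi_1-\tau_1\cdot\nabla\phi_2=0.$$
For $\tau=\tau_*$ we have $\mathcal L\phi=\operatorname{div}(\phi_1\tau_2-\phi_2\tau_1)$. Setting $\phi_1\tau_2-\phi_2\tau_1=\nabla w$ and solving a Dirichlet problem for $w$ gives, by the Schauder estimates, a bounded right inverse from $C^{\alpha/2}$ to $C^{1,\alpha/2}$. For small $\delta$, a Neumann series gives a uniformly bounded right inverse $R$ for the variable field $\tau$.

For $H\in\mathrm{Sym}$, put $\phi_H=(\mathrm{Id}-R\mathcal L)(H\tau_*^{-T}x)$. Then $\nabla\phi_H\,\tau^T$ is symmetric and within $c\delta|H|$ of $H$. Choosing $H\in\mathcal U(Z(\tau_*))$ and $\delta$ small, we see that
$$\mathcal X_0=\{\phi\in C^1(\bar\Omega';\mathbb R^2)\mid\nabla\phi(x)\,\tau(x)^T\in\mathcal U(Z(x))\ \ \forall x\in\bar\Omega'\}$$
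is not empty. Its closure $\mathcal X$ in the uniform norm is a complete space of uniformly Lipschitz maps. On $\mathcal X$ define
$$\mathcal D(\phi)=\int_{\Omega'}\operatorname{dist}(\nabla\phi\,\tau^T,Z(x))\,dx .$$

*Step 2: each $\phi\in\mathcal X_0$ is a uniform limit of maps in $\mathcal X_0$ with $\mathcal D\to0$.* Put $H(x)=\nabla\phi\,\tau^T$ and fix $\varepsilon>0$. Lemma 2 gives a function $\chi$ for each pair $(Z(x_0),H(x_0))$, and the same $\chi$ serves for nearby points. By compactness, finitely many functions $\chi$ suffice, and all the pairs $(Z(x_0),H(x_0)+\nabla^2\chi)$ that occur lie in one compact subset of $\mathcal U$.

By Vitali's theorem, cover all but measure $\varepsilon$ of $\Omega'$ by finitely many disjoint ellipses $x_0+r\,\tau(x_0)^TB\subset\Omega'$ with $r\le r_0$. On each ellipse put
$$\psi(x)=r\,(\nabla\chi)\big(\tau(x_0)^{-T}(x-x_0)/r\big),$$
and put $\psi=0$ elsewhere.

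On each ellipse $\nabla\psi\,\tau(x_0)^T=\nabla^2\chi$ is symmetric, so only $\nabla\psi\,(\tau-\tau(x_0))^T$ contributes to $\mathcal L\psi$. This term is $O(r^\alpha)$, has $\alpha$-Hölder seminorm $O(1)$, and vanishes near the boundary of the ellipse. By interpolation, $\|\mathcal L\psi\|_{C^{\alpha/2}}=O(r_0^{\alpha/2})$.

The map $\phi'=\phi+\psi-R\mathcal L\psi$ satisfies (6) exactly and tends uniformly to $\phi$ as $r_0\to0$. Moreover, $\nabla\phi'\,\tau^T$ is uniformly within $o(1)$ of $H(x_0)+\nabla^2\chi$ on the ellipses, and of $H(x)$ elsewhere. For small $r_0$ we therefore have $\phi'\in\mathcal X_0$ and $\mathcal D(\phi')\le c\varepsilon$, with $c$ independent of $\varepsilon$.

*Step 3: the category argument.* The map $\nabla:\mathcal X\to L^1$ is the pointwise limit of its mollifications, which are continuous. Its points of continuity therefore form a residual set. By Step 2, $\mathcal D=0$ at each of them, which gives (15).

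For a disc $B'\subset\Omega$ and a bounded field $E$, the set of $\phi\in\mathcal X$ with $\nabla\phi=E$ on $B'$ is closed. It is also nowhere dense. Indeed, if $\phi\in\mathcal X_0$, then $\phi+t\phi_I\in\mathcal X_0$ for small $t$, and at most one of these maps lies in the set.

Remove countably many such sets with $E=F_i(\tau)$. The remaining solutions use at least two roots in every disc, so they are nowhere $C^1$. They still form a residual set. Taking for $E$ their own gradients shows that these gradients are uncountably many. $\square$

## 5. Applications to anisotropic materials in the plane

We shall find six roots, represented by symmetric matrices $X_k^\pm$, $k=0,1,2$, with the following sign pattern.

**(S)** $\det(X_j^+-X_k^-)>0$ if $j\ne k$ or $j=k=0$. All other pairs have differences with negative determinant.

The next lemma establishes flexibility without computing any leg.

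**LEMMA 3** *Consider a sequence of sextuples satisfying (S), with $X_k^\pm\to\pm X_k$ and $\det X_0>0=\det X_1=\det X_2$. Suppose that there are invertible linear maps $\Lambda$ of Sym, one for each term, such that $\Lambda X_k^\pm\to\pm W_k$ with $W_0,W_1,W_2$ linearly independent. Then all but finitely many of the sextuples are flexible.*

*Proof.* The six vectors $(1,\pm W_k,\det X_k)$ span $\mathbb R^5$. Their only linear relation, up to a factor, has coefficients $0,1,-1$ for $k=0,1,2$. Applying $\Lambda$ to the middle component does not change linear relations. Far enough along the sequence, the vectors $\hat X_k^\pm$ therefore satisfy just one relation $\sum\rho_k^\pm\hat X_k^\pm=0$, with $\rho_1^\pm\to1$ and $\rho_2^\pm\to-1$. In particular, eventually
$$\rho_1^\pm>0>\rho_2^\pm,\qquad \rho_1^+\det(X-X_1^+)+\rho_1^-\det(X-X_1^-)>0\ \text{ for }X=X_0^\pm,\tag{16}$$
since the last sum tends to $2\det X_0$.

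For $\{k,l\}=\{1,2\}$, (S) shows that the following are path quadruples:
$$Q_k^0=\{X_k^+,X_k^-,X_0^+,X_0^-\},\qquad Q_k^\pm=\{X_k^+,X_k^-,X_0^\pm,X_l^\mp\}.$$
Suppose that two of them have parallel legs at a common point $X$, say $Y-X=c(Y'-X)$. The determinant is affine on rank-one lines, so $\hat Y-\hat X=c(\hat Y'-\hat X)$. Let $\xi,\xi'$ be the weights in (12), extended by zero. Uniqueness of the relation gives
$$\xi-c\,\xi'=t\rho\quad\text{at the five points other than }X.\tag{17}$$
Here $t\ne0$, because the first quadruple contains a point that is not in the second. We exclude three cases.

(a) *The quadruples $Q_k^0$ and $Q_k^\pm$, at any common point.* Both omit $X_l^\pm$, where $\rho\ne0$. This contradicts (17).

(b) *The quadruples $Q_k^+$ and $Q_k^-$, at $X_k^+$ or $X_k^-$.* At $X_l^-$, (17) gives $t\rho_l^->0$. Hence $t\rho_l^+>0$, and (17) at $X_l^+$ gives $c<0$. Then $t\rho$ is also positive at the other point of $\{X_k^+,X_k^-\}$. This contradicts the signs in (16).

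(c) *The quadruple $Q_1^0$ or $Q_1^\pm$ against $Q_2^0$, at $X=X_0^\pm$.* Now $\xi'$ vanishes at $X_1^+$ and $X_1^-$, so $\xi=t\rho$ there and $t>0$. By (12),
$$0=\det(X-Y)=\sum_{X'}\xi(X')\det(X-X').$$
The points $X_1^+$ and $X_1^-$ together contribute a positive amount, by (16). So does the remaining point $X_0^\mp$ or $X_2^\mp$, by (S). This is a contradiction.

Cases (a) and (b) give three pairwise non-parallel legs at $X_1^\pm$ and $X_2^\pm$. Cases (a) and (c) do so at $X_0^\pm$. $\square$

**THEOREM 5** (Realization theorem) *Let $n=2$, and let the material be anisotropic and satisfy (A). There are non-singular matrices $\tau_*$, arbitrarily close to zero, with the following property. For each $\alpha\in(0,1)$, every field sufficiently close to $\tau_*$ in $C^\alpha(\bar\Omega;\mathrm{Lin})$ has uncountably many realizations, modulo translations, that are $C^1$ on no open set.*

No differential condition is placed on the field, so body forces are allowed.

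*Proof.* By (A), $G=\mathbb HI$ is positive definite. Put $L=G^{1/2}$ and
$$\mathbb KX=L^{-1}\,\mathbb H(L^{-1}XL^{-1})\,L^{-1}.$$
Then $\mathbb K$ is self-adjoint and positive definite, it satisfies (A), and $\mathbb KG=I$. For $p>0$, substitute $\tau^T\tau=p^2LAL$ and $S=pLT^{-1}L$. Equation (1) becomes
$$pS^{-1}=\mathbb K(SAS)-I.\tag{18}$$
Also $F\tau^T=p^{-1}(\tau L^{-1})S(\tau L^{-1})^T$. By Theorem 4, it suffices to find a flexible system of roots of (18) that continue continuously in $A$, for arbitrarily small $p$ and bounded $A>0$. We then take $\tau_*=pA^{1/2}L$.

For $u=(\cos\theta,\sin\theta)$ and $v=(-\sin\theta,\cos\theta)$, define
$$q(\theta)=u\cdot\mathbb K(u\otimes u)u,\qquad\kappa(\theta)=v\cdot\mathbb K(u\otimes u)v .$$
Then $q'=4\,v\cdot\mathbb K(u\otimes u)u$. At a critical point of $q$, we therefore have
$$\mathbb K(u\otimes u)=q\,u\otimes u+\kappa\,v\otimes v,\qquad 0<\kappa\ne q,\qquad q|Lu|^2+\kappa|Lv|^2=1.\tag{19}$$
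Here $\kappa>0$ by (A), and $\kappa=q$ would give $u\otimes u=qG$. The last identity is the scalar product of the first with $G$.

The function $q$ is not constant. Otherwise (19) would hold for all $\theta$, and adding it for $u$ and $v$ would give $\mathbb KI=(q+\kappa)I$. Then $\kappa$ would be constant, $\mathbb K$ isotropic, and $G$ a multiple of $I$. So $\mathbb H$ would be isotropic.

Let $\theta_1,\theta_2$ be a maximum point and a minimum point of $q$. We distinguish two cases.

### 5.1 Non-degenerate extrema: $q''(\theta_1)\,q''(\theta_2)\ne0$

Write $A=M^{-1}GM^{-1}$, with $M\in\mathrm{Sym}$ near $L$. Equation (18) is equivalent to $SAS=G+p\,\mathbb K^{-1}(S^{-1})$. At $p=0$ it has the solutions $\pm M$. They are non-degenerate, because $MA$ has positive eigenvalues and so $H\mapsto HAM+MAH$ is invertible. They continue to roots $X_0^\pm$.

We seek the other roots in the form $S=a\,u\otimes u+p\beta\,v\otimes v$. Then $pS^{-1}=(p/a)\,u\otimes u+\beta^{-1}v\otimes v$, so (18) is smooth in $(\theta,a,\beta,p,A)$ at $p=0$. For $A=I$, its components in the frame $(u,v)$ are
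$$a^2q'(\theta)=O(p^2),\qquad a^2q(\theta)=1+\frac pa+O(p^2),\qquad \frac1\beta=a^2\kappa(\theta)-1+O(p^2).\tag{20}$$
At $p=0$ there is the solution $\theta=\theta_k$, $a=q^{-1/2}$, $\beta=q/(\kappa-q)$. Its Jacobian is triangular and non-singular. We obtain smooth families $S_k(p,A)$, $k=1,2$. Since (18) is invariant under $(S,p)\mapsto(-S,-p)$, the matrices
$$X_k^+=S_k(p,A),\qquad X_k^-=-S_k(-p,A)$$
are both roots.

As $p\to0$, the six roots tend to $\pm X_k$, where $X_0=M$ and $X_1,X_2$ are positive multiples of $u_1\otimes u_1$ and $u_2\otimes u_2$, with $u_k=u(\theta_k)$. The positive signs in (S) are then immediate, and $\det(X_1-X_2)<0$. By (19),
$$u_k\cdot L^{-1}u_k\ge\frac1{u_k\cdot Lu_k}\ge\frac1{|Lu_k|}>q(\theta_k)^{1/2}.$$
For $M=L$, and hence for nearby $M$, this gives $\det(X_0-X_k)<0$.

It remains to find the sign of $\det(X_k^+-X_k^-)$ for $k=1,2$. This is a smooth even function of $p$ that vanishes at $p=0$. It therefore equals $p^2c_k(p,A)$ with $c_k$ continuous.

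For $A=I$, (20) gives $\theta=\theta_k+O(p^2)$, so that $\theta(p)-\theta(-p)=O(p^3)$. It also gives $\beta'(0)=-a\kappa\beta^2$. Consequently
$$\det(X_k^+-X_k^-)=\big(a(p)+a(-p)\big)\,p\,\big(\beta(p)-\beta(-p)\big)+O(p^3),$$
and $c_k(0,I)=-4a^2\beta^2\kappa<0$. Thus (S) holds for $M$ near $L$ and small $p>0$.

Fix such an $M$ outside the plane spanned by $u_1\otimes u_1$ and $u_2\otimes u_2$. Lemma 3 applies as $p\to0$, with $\Lambda$ the identity.

### 5.2 A degenerate extremum: $q''=0$

Rotate the axes so that the degenerate extremum is at $\theta=0$. Then $q'(0)=q''(0)=q'''(0)=0$. As $q$ is a trigonometric polynomial of degree at most two in $2\theta$, it is even, and $q'(\pi/2)=0$.

By (19), $\mathbb K$ acts on diagonal matrices through a symmetric matrix $(k_{ij})$, with $k_{12}>0$ and $k_{12}\ne k_{11},k_{22}$. It multiplies off-diagonal matrices by some $\gamma>0$. Hence $G$ is diagonal, and
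$$q=k_{11}\cos^4\theta+2(k_{12}+\gamma)\cos^2\theta\sin^2\theta+k_{22}\sin^4\theta .$$
Since $q''(0)=0$ and $q$ is not constant, $k_{12}+\gamma=k_{11}\ne k_{22}$.

Take $A=\begin{pmatrix}1&\eta\\ \eta&2\end{pmatrix}$ and $S=\begin{pmatrix}x&z\\ z&y\end{pmatrix}$. For $\eta=z=0$, equation (18) reduces to
$$x(k_{11}x^2+2k_{12}y^2-1)=p,\qquad y(k_{12}x^2+2k_{22}y^2-1)=p.\tag{21}$$
At $p=0$ this has the non-degenerate solutions $\pm(x_0,y_0)$, $\pm(a_1,0)$ and $\pm(0,a_2)$, where the four numbers are positive and
$$x_0^2=G_{11},\qquad 2y_0^2=G_{22},\qquad k_{11}a_1^2=2k_{22}a_2^2=1.$$
They continue to roots $X_0^\pm$, $X_1^\pm$, $X_2^\pm$.

Since $k_{12}>0$, we have $x_0<a_1$ and $y_0<a_2$. This gives all the signs in (S) except those of $\det(X_k^+-X_k^-)$, $k=1,2$. At $X_1^\pm$, (21) yields
$$k_{11}x^2=1+\frac px+O(p^2),\qquad\frac py=\frac{k_{12}}{k_{11}}\Big(1\pm\frac p{a_1}\Big)-1+O(p^2).\tag{22}$$
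So $y$ is smaller at $X_1^+$ than at $X_1^-$, and $\det(X_1^+-X_1^-)<0$. The same argument applies to $X_2^\pm$. Thus (S) holds for small $p>0$.

These six roots lie in a plane, and we use $\eta$ to move them out of it. The off-diagonal component of (18) is
$$z\Big[\gamma(x+2y)+\frac p{xy-z^2}\Big]+\gamma\eta\,(xy+z^2)=0,$$
while the diagonal components are even in $(z,\eta)$. Put $\Delta=\gamma(x+2y)+p/(xy)$. If $\Delta\neq0$, the root is non-degenerate, and $\partial_\eta z=-\gamma xy/\Delta$ at $\eta=0$. As $p\to0$ we find the following.

- At $X_0^\pm$, $\Delta\to\pm\gamma(x_0+2y_0)$ and $\partial_\eta z\to\mp x_0y_0/(x_0+2y_0)$.
- At $X_2^\pm$, $y\Delta\to k_{11}/k_{22}-1\ne0$ and $\partial_\eta z\to0$.
- At $X_1^\pm$, (22) and $k_{12}+\gamma=k_{11}$ give $\gamma xy=-p/x+O(p^2)$. Then (21) gives $x\Delta=k_{11}x^2-1+2\gamma xy+O(p^2)=-p/x+O(p^2)$. Hence $\Delta\ne0$ and $\partial_\eta z\to\mp a_1$.

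Let $p\to0$, with $\eta\ne0$ sufficiently small for each $p$, and take $\Lambda(x,y,z)=(x,y,z/\eta)$. Then (S) persists, and the limits in Lemma 3 are
$$W_0=\Big(x_0,\,y_0,\,-\frac{x_0y_0}{x_0+2y_0}\Big),\qquad W_1=(a_1,0,-a_1),\qquad W_2=(0,a_2,0).$$
They are independent, because $y_0\ne x_0+2y_0$. This completes the proof of Theorem 5. $\square$

### 5.3 Consequences

**THEOREM 6** (Classification theorem) *Assume (A). The realizable fields have an interior point in $\mathcal T_a$ for some loads if and only if either $n=1$, or $n=2$ and the material is anisotropic. In all other cases they are nowhere dense in $\mathcal T_a$ for all loads.*

*Proof.* For $n=1$, integrate the largest root of the cubic $\sigma(F)=\tau(x)$. In the anisotropic planar case, apply Theorem 5 with $b=0$ and $t=\tau_*\mathbf n$. Theorem 3 covers the other cases, since (A) gives $\lambda>0$ for isotropic materials. $\square$

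Two of the six roots above reverse orientation. For other energies that are convex in the strain, flexibility occurs without any folding.

**COROLLARY 1** *Let $\Omega\subset\mathbb R^2$ be convex and $\alpha\in(0,1)$. There is a smooth, strictly convex function $V$ on the positive definite matrices with the following property. For the stored energy $V(F^TF)$, every field sufficiently close to $-I$ in $C^\alpha$ is the stress of uncountably many orientation-preserving bi-Lipschitz maps, modulo translations. For these maps $T$ is negative definite.*

*Proof.* Take a flexible system $Z$, and put $F_i=I+\varepsilon Z_i$ with $\varepsilon$ small. Choose a smooth function $h$, compactly supported in the positive cone, with non-degenerate critical points at the $F_i^2$. Set
$$V(C)=-\operatorname{tr}C^{1/2}+\delta h(C).$$
The first term has a positive definite Hessian, so $V$ is strictly convex for small $\delta>0$.

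In the polar decomposition $F=R_\vartheta U$ we have
$$V(F^TF)+\operatorname{tr}F=(\cos\vartheta-1)\operatorname{tr}U+\delta h(U^2).$$
This function has non-degenerate critical points at the $F_i$. So the $F_i$ are roots for $\tau_*=-I$ that continue smoothly in $\tau$, and Theorem 4 applies. The resulting gradients are uniformly close to $I$, and $T=F^{-1}\tau$ is close to $-I$. $\square$

## 6. Concluding remarks

For anisotropic planar materials satisfying (A), there is an open set of stress fields on which the compatibility hypothesis of Gao's analytic solution theorem can always be met by a measurable choice of roots. In three dimensions, no such choice exists on any open subset for a Baire-generic statically admissible $C^1$ field.

Theorem 5 is local in the stress, and it asserts neither minimality nor stability of the deformations. We do not know whether it holds without (A), or whether a St Venant–Kirchhoff material can have a flexible system of orientation-preserving roots.
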